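# How Many Columns Does Matrix Completion Need? Nearly Tight Bounds for Arbitrary Observation Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Columns Selected Matrix Completion completes a few random columns of a matrix and fits the other columns to them. Its existing guarantee assumes incoherence, uniform sampling and exact recovery of the selected columns. We drop all three assumptions. For any $n_1\times n_2$ partial matrix, any rank-$r$ completion of $\tilde O(r^2/\varepsilon)$ random columns extends, with high probability, to a matrix of rank at most $r$ that misses at most $\varepsilon n_1n_2$ observed entries. The extension uses only Gaussian elimination.

For large $r$ and $\varepsilon\le 1/(400\ln r)$, an output of rank $r$ requires $\Omega(r^2/(\varepsilon\log r))$ columns, even if they are chosen adaptively. For fully observed matrices $O(r/\varepsilon)$ columns suffice, so missing entries cost a factor of about $r$.

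We also give a guarantee for noisy data under bounded quasiconvex losses, and show that rank-$r$ completability can be tested on a random submatrix of side $\tilde O(r^{5/2}/\varepsilon)$. None of these bounds depends on $n_1$ or $n_2$. By contrast, the number of columns needed in the worst case to certify that no rank-$r$ completion exists is $(\Theta(n_1/r))^r$, for $r\ge2$ and $n_1\ge4r$.

## 1 Introduction

A table of ratings or measurements is usually known only in part, and it is often far wider than it is tall. We model it as a *partial matrix* $\mathbf M$ of size $n_1\times n_2$, whose entries $m_{ij}$ are given for $(i,j)$ in a set $\Omega$. A *completion* is a matrix that agrees with $\mathbf M$ on $\Omega$. The task is to find a completion of low rank.

Krajewska and Niewiadomska-Szynkiewicz [1] proposed to do the expensive part of this task on only $d$ random columns. Their method, Columns Selected Matrix Completion (CSMC), completes those columns and then writes every other column as a combination of them. They show that $d=O(\mu r\log r)$ suffices for a rank-$r$ matrix with incoherence $\mu$. This assumes that $\Omega$ is a large enough uniform sample and that the selected columns are recovered exactly.

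These conditions are hard to ensure. Users choose what they rate, and the selected columns may have many low-rank completions. We therefore ask how many columns are needed when nothing is assumed about $\mathbf M$ or $\Omega$. We measure a fit by

$$\operatorname{err}(\mathbf X)=\frac{|\{(i,j)\in\Omega: x_{ij}\ne m_{ij}\}|}{n_1n_2},\qquad \operatorname{dist}_r(\mathbf M)=\min_{\operatorname{rank}\mathbf X\le r}\operatorname{err}(\mathbf X).$$

For a fully observed matrix of rank $r$ the answer is simple. Among $d+1$ columns, at most $r$ lie outside the span of the others, so $d$ random columns give expected error at most $r/(d+1)$. With missing entries this argument fails, because one new column can change the completion of all earlier ones. Counting the parameters of the column space gives a bound of about $rn_1/\varepsilon$ columns for error $\varepsilon$.

We show that the right order is $r^2/\varepsilon$, up to logarithms and in the range of parameters stated above. The upper bound comes from looking at $t$ random rows. On these rows the column space has only $rt$ parameters, so all but about an $rt/d$ fraction of the columns are consistent with it. A column that is consistent on $t$ random rows has error about $r/t$. Every scale $t$ therefore contributes about $r^2/d$. For the lower bound we build matrices in which each column reveals only one parameter, while a wrong parameter spoils many entries.

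### 1.1 Notation and abbreviations

Random indices are drawn uniformly and independently. A repeated index gives a repeated row or column.

| Notation | Description |
|---|---|
| $J=(j_1,\dots,j_d)$ | selected columns |
| $\mathbf M_{:,J}$, $\mathbf M_{I,J}$ | partial submatrices |
| $\mathbf u_i$ | row $i$ of a matrix $\mathbf U$ |
| $\gamma\ge1$ | confidence parameter |
| $\Lambda$ | $\gamma+\ln(2d)$ |
| $A\lesssim B$, $A=O(B)$ | $A\le cB$ for an absolute constant $c$ |
| $\tilde O$ | $O$ up to powers of $\log(2r/\varepsilon)$ |

### 1.2 Outline of the paper

Section 2 covers earlier work and lists our contributions. Section 3 describes the method and states the results. Section 4 gives the proofs, and Section 5 lists what remains open. We report no experiments.

## 2 Related work and contribution

### 2.1 Low-rank matrix completion

Nuclear norm minimization recovers incoherent matrices from uniform samples [2], and order-optimal sample sizes are now known [3]. Kelner et al. [4] complete most rows and columns without incoherence. Cao, Liang and Valiant [5] estimate the column space of a very wide matrix from two entries per column. All these results use uniformly random patterns.

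Deterministic patterns have been studied for generic matrices [6, 7, 8]. The conditions of Pimentel-Alarcón, Boston and Nowak [7] involve $r(n_1-r)$ columns with $r+1$ observed entries each. Srebro, Alon and Jaakkola [9] bound the prediction error of low-rank fits by counting sign patterns, and their bounds grow with $r(n_1+n_2)$. Finding a completion of minimum rank is NP-hard in general [10].

### 2.2 Column Subset Selection

Xu, Jin and Zhou [11] and Krishnamurthy and Singh [12] complete matrices from selected columns that are observed in full. CSMC [1] lets the selected columns be incomplete.

Random submatrices also appear in property testing. Krauthgamer and Sasson [13] test the rank of a fully observed matrix on a submatrix of side $O(r/\varepsilon)$. Balcan et al. [14] reduce the number of entries read to $\tilde O(r^2/\varepsilon)$.

Completion is a dense constraint satisfaction problem whose variables take values in $\mathbb R^r$. Sampling theorems for such problems [15, 16], including those nearly linear in $1/\varepsilon$ [17, 18], require a finite set of values. Cohen-Addad et al. [19] handle real values and give a polynomial-time approximation scheme for the Hamming distance to a fixed rank. We know of no earlier sampling bound for arbitrary real partial matrices that is independent of their dimensions.

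We borrow from [15, 16] the idea of using a small auxiliary sample to limit the number of candidate solutions. Our counting of candidates follows [9] and [22].

### 2.3 Our contributions

1. We prove that $\tilde O(r^2/\varepsilon)$ columns suffice for every partial matrix and every first-stage solver that returns a completion of rank $r$ (Theorem 3.1).
2. We prove a lower bound that matches up to logarithms, for large $r$ and $\varepsilon\le1/(400\ln r)$. It covers adaptive selection (Theorem 3.3).
3. We bound the propagation of first-stage errors under bounded quasiconvex losses (Theorem 3.4). Error propagation is named as future work in [1].
4. We test completability, and estimate the best rank-$r$ loss, on a submatrix whose size does not depend on $n_1$ or $n_2$ (Theorem 3.5).
5. We determine the number of columns needed for an exact certificate, up to a factor $2^{O(r)}$ (Theorem 3.6).

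## 3 Column selection for arbitrary patterns

### 3.1 Method overview

We keep the two stages of CSMC but change the second. Least squares can spread one inconsistent entry over a whole column, so we solve a consistent part of the equations exactly.

**Stage I: Select and complete.** Draw $J$. Compute, by any method, a completion $\hat{\mathbf C}$ of $\mathbf M_{:,J}$.

**Stage II: Solve until the first conflict.** Draw fresh row indices $i_1,\dots,i_d$. For each column $j$, let $\tau_j\in\{0,\dots,d\}$ be the largest $t$ for which the system

$$\hat{\mathbf C}_{i_k,:}\,\mathbf z=m_{i_kj}\qquad\text{for all }k\le t\text{ with }(i_k,j)\in\Omega \tag{1}$$

is solvable. Let column $j$ of $\hat{\mathbf Z}$ be any solution for $t=\tau_j$. Return $\hat{\mathbf M}=\hat{\mathbf C}\hat{\mathbf Z}$.

### 3.2 Theoretical results

**Theorem 3.1.** Let $\mathbf M$ be any partial matrix over any field, and put $r=\max\{1,\operatorname{rank}\hat{\mathbf C}\}$. Then $\operatorname{rank}\hat{\mathbf M}\le r$ and, with probability at least $1-e^{-\gamma}$,

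$$\operatorname{err}(\hat{\mathbf M})\lesssim \frac{r^2\Lambda^3}{d}.$$

The rank need not be known in advance. The theorem also controls the unobserved entries when sampling is random but not necessarily uniform.

**Corollary 3.2.** Suppose the entries of a fixed matrix $\mathbf M$ are revealed independently, with arbitrary unknown probabilities $p_{ij}$ of mean $\rho>0$. With $r$ as above and probability at least $1-2e^{-\gamma}$,

$$\frac{\sum_{i,j}p_{ij}\mathbf 1[\hat m_{ij}\ne m_{ij}]}{\sum_{i,j}p_{ij}}\lesssim\frac{r^2\Lambda^3}{\rho d}+\frac{r(n_1+n_2)\ln(n_1+n_2)+\gamma}{\rho n_1n_2}.$$

The quadratic dependence on $r$ in Theorem 3.1 is necessary.

**Theorem 3.3.** There are absolute constants $c,r_0>0$ such that the following holds for $r\ge r_0$ and $0<\varepsilon\le1/(400\ln r)$.

(a) Let $1\le h\le r/8$ be an integer. There is a random real partial matrix with a fixed pattern $\Omega$ that almost surely has a completion of rank at most $r$, and that has the following property. Suppose a procedure knows $\Omega$, adaptively reads at most $cr^2/(h\varepsilon\ln r)$ columns, and outputs a subspace of dimension less than $r+h$. Then almost surely every matrix $\mathbf X$ with columns in that subspace has $\operatorname{err}(\mathbf X)>\varepsilon$.

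(b) There is a real partial matrix with $\operatorname{dist}_r(\mathbf M)>\varepsilon$ such that, for $d\le cr^2/(\varepsilon\ln r)$, the submatrix $\mathbf M_{:,J}$ has a completion of rank at most $r$ with probability at least $1-2^{-r}$.

To treat noise, give each position a loss $\ell_{ij}:\mathbb R\to[0,1]$, with $\ell_{ij}=0$ outside $\Omega$. We require each loss to be *quasiconvex*, meaning that its sublevel sets are intervals, possibly empty. Examples are the mismatch $\mathbf 1[x\ne m_{ij}]$, the truncated error $\min\{1,(x-m_{ij})^2\}$ and the sign error $\mathbf 1[xm_{ij}\le0]$. For $\mathbf U\in\mathbb R^{n_1\times r}$ put

$$L_j(\mathbf U)=\inf_{\mathbf v\in\mathbb R^r}\frac1{n_1}\sum_i\ell_{ij}(\mathbf u_i\mathbf v).$$

Let $L(\mathbf U)$ be the average of $L_j(\mathbf U)$ over all columns, and $L_J(\mathbf U)$ its average over the selected ones. The best average loss at rank at most $r$ is $\operatorname{opt}_r(\mathbf M)=\inf_{\mathbf U}L(\mathbf U)$.

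**Theorem 3.4.** Fix $r\ge1$, $\theta\in(0,1]$ and quasiconvex losses with values in $[0,1]$. With probability at least $1-e^{-\gamma}$, every $\mathbf U\in\mathbb R^{n_1\times r}$ satisfies

$$L(\mathbf U)\le(1+\theta)L_J(\mathbf U)+O\!\left(\frac{r^3\Lambda^3}{\theta^3d}\right).$$

Rows can be sampled as well.

**Theorem 3.5.** Let $\mathbf M$ be a real partial matrix, let $r\ge1$, and let $I$ and $J$ be $d$ random rows and $d$ random columns.

(a) With probability at least $1-2e^{-\gamma}$, either $\mathbf M_{I,J}$ has no completion of rank at most $r$, or $\operatorname{dist}_r(\mathbf M)\lesssim r^{5/2}\Lambda^4/d$.

(b) For losses and $\theta$ as in Theorem 3.4, with probability at least $1-4e^{-\gamma}$,

$$|\operatorname{opt}_r(\mathbf M_{I,J})-\operatorname{opt}_r(\mathbf M)|\le\theta\operatorname{opt}_r(\mathbf M)+O\!\left(\frac{r^3\Lambda^3}{\theta^3d}\right).$$

Completability passes to submatrices. So by part (a), a submatrix of side $\tilde O(r^{5/2}/\varepsilon)$ distinguishes $\operatorname{dist}_r(\mathbf M)=0$ from $\operatorname{dist}_r(\mathbf M)>\varepsilon$ with one-sided error.

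Finally we consider the exact problem. Let $H(n,r)$ be the least number such that every partial matrix with $n$ rows and no completion of rank at most $r$ contains at most $H(n,r)$ columns that already have no such completion.

**Theorem 3.6.** Over any field, for $r\ge2$ and $n\ge4r$,

$$\left(\frac n{6r}\right)^r\le H(n,r)\le(r+1)\left(\frac{en}r\right)^r.$$

#### 3.2.1 Discussion

**Matrix size reduction.** The table omits logarithmic factors. Its lower bounds hold in the ranges stated above.

| Quantity | Fully observed | Arbitrary pattern |
|---|---|---|
| Columns for a rank-$r$ fit with error $\varepsilon$ | at most $r/\varepsilon$ | $r^2/\varepsilon$ |
| Side of a test submatrix | at most $r/\varepsilon$ | between $r^2/\varepsilon$ and $r^{5/2}/\varepsilon$ |
| Columns in an exact certificate | $r+1$ | $(\Theta(n_1/r))^r$ |

**Sparse patterns.** If $\Omega$ has density $\rho$, about $r^2/(\rho\varepsilon)$ columns suffice to fit all but an $\varepsilon$ fraction of the observed entries. Some dependence on $\rho$ is unavoidable even under uniform sampling. When $\rho d\ll1$, most rows of $\mathbf M_{:,J}$ contain no observation.

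**Robustness.** In Theorem 3.4, take $\mathbf U$ to span an inexact first-stage output of rank at most $r$. Its best extension to all columns has at most $1+\theta$ times the first-stage loss, plus the sampling term.

### 3.3 Implementation

Given a basis for the columns of $\hat{\mathbf C}$, Stage II takes $O(dr^2)$ field operations per column. Our results reduce the size of Stage I but do not remove its worst-case hardness. The extension in Theorem 3.4 is a robust regression in $r$ unknowns, and we do not claim that it takes time polynomial in $r$.

## 4 Proofs and supporting theorems

Throughout, $\beta=e^{-3\Lambda}\le e^{-\gamma}/(8d^3)$. In Theorems 3.4 and 3.5 we may assume $r\le d$, since the bounds are otherwise trivial.

### 4.1 Sampling and counting

**Theorem 4.1** (Vapnik and Chervonenkis; see [20, Theorem 5.1]). Let $P_m$ be the empirical measure of $m$ independent draws from $P$. Suppose a family of events has at most $G$ traces on any $2m$ points, and let $\theta\in(0,1]$. With probability at least $1-\beta$, every event $A$ in the family satisfies

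$$P(A)\le(1+\theta)P_m(A)+\frac{4\ln(4G/\beta)}{\theta m}.$$

The cited form is $P-P_m\le2\sqrt{P\xi}$ with $\xi=\ln(4G/\beta)/m$. Ours follows from $2\sqrt{P\xi}\le\frac{\theta}{1+\theta}P+\frac{1+\theta}{\theta}\xi$.

We also use a consequence of Bernstein's inequality. If $X$ is a sum of independent variables in $[0,1]$, then with probability at least $1-\beta$,

$$X\le(1+\theta)\,\mathbb EX+6\Lambda/\theta. \tag{2}$$

**Theorem 4.2** (Warren; see [21]). A list of $T$ real polynomials of degree at most $\Delta$ in $p$ variables has at most $(8e\Delta T)^p$ sign patterns in $\{-,0,+\}^T$.

Solvability of a linear system depends on exponentially many minors, and counting all of them would cost an extra factor of $r$. We avoid this by adapting the zero-pattern argument of Rónyai, Babai and Ganapathy [22] to questions asked in sequence.

**Lemma 4.3.** Let $\mathbb F$ be a field. Suppose a deterministic procedure with input $x\in\mathbb F^p$ adaptively asks at most $T$ questions "is $f(x)=0$?", each with $\deg f\le\Delta$. Then at most $(T\Delta+1)^p$ answer sequences occur.

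*Proof.* For each sequence $\sigma$ that occurs, choose an input $x_\sigma$ producing it. Let $F_\sigma$ be the product of the polynomials answered "nonzero", so that $F_\sigma(x_\sigma)\ne0$. Order the sequences lexicographically, with "zero" first.

Suppose $\sigma<\sigma'$. The polynomial asked at their first difference vanishes at $x_\sigma$ and divides $F_{\sigma'}$, so $F_{\sigma'}(x_\sigma)=0$. The evaluation matrix is thus triangular with nonzero diagonal. Hence the $F_\sigma$ are linearly independent polynomials of degree at most $T\Delta$. ∎

**Lemma 4.4.** Let $r,t\le d$ and $s\ge0$. Fix $2d$ partial vectors $\mathbf y$ of length $t$. Given $\mathbf A\in\mathbb F^{t\times r}$, mark $\mathbf y$ if every $\mathbf v$ violates more than $s$ of the specified equations in $\mathbf A\mathbf v=\mathbf y$. As $\mathbf A$ varies, the number $G$ of sets of marked vectors satisfies $\ln G\lesssim rt(s+1)\Lambda$.

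*Proof.* The rank of a matrix can be found by scanning its rows while keeping a nonsingular square submatrix. For each new row, test the minors that border this submatrix, and enlarge it if one is nonzero. Applied to the coefficient and augmented matrices, this decides solvability with at most $3rt$ questions of degree at most $r$ in $\mathbf A$.

Do this for each $\mathbf y$ and for each of the at most $(t+1)^s$ ways to discard up to $s$ equations. Then apply Lemma 4.3 with $p=rt$, $\Delta=r$ and $T=6rtd(t+1)^s$. ∎

### 4.2 The upper bound

*Proof of Theorem 3.1.* Let $\mathbf U\in\mathbb F^{n_1\times r}$ have the same column space as $\hat{\mathbf C}$. System (1) is equivalent to the equations $\mathbf u_{i_k}\mathbf v=m_{i_kj}$ in $r$ unknowns.

*Few columns stop early.* Condition on $i_1,\dots,i_d$, and fix $r',t\le d$. For $\mathbf A\in\mathbb F^{t\times r'}$, let $B(\mathbf A)$ be the set of columns $j$ for which the observed equations $\mathbf A_{k,:}\mathbf v=m_{i_kj}$, $k\le t$, have no solution. Apply Theorem 4.1 and Lemma 4.4 with $s=0$. With probability at least $1-\beta$, every $B(\mathbf A)$ that misses $J$ has density $O(r't\Lambda/d)$.

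With probability at least $1-d^2\beta$, this holds for all $r'$ and $t$. Now let $\mathbf A$ have rows $\mathbf u_{i_1},\dots,\mathbf u_{i_t}$. Then $B(\mathbf A)=\{j:\tau_j<t\}$, and this set misses $J$ because $\hat{\mathbf C}$ is a completion. Therefore

$$\frac{|\{j:\tau_j<t\}|}{n_2}\lesssim\frac{rt\Lambda}d\qquad(1\le t\le d). \tag{3}$$

*Columns that stop late are accurate.* Now condition on Stage I instead. This fixes $\mathbf U$ and leaves the row indices independent and uniform. Fix $j$ and $t$. By Lemma 4.3, the sets

$$E(\mathbf v)=\{i:(i,j)\in\Omega,\ \mathbf u_i\mathbf v\ne m_{ij}\}$$

have at most $(2t+1)^r$ traces on $2t$ rows. By Theorem 4.1, with probability at least $1-\beta$, every $E(\mathbf v)$ that misses $i_1,\dots,i_t$ has density $O(r\Lambda/t)$.

Call $j$ exceptional if this fails for some $t\le d$. By Markov's inequality, with probability at least $1-d^2\beta$, at most a $1/d$ fraction of the columns are exceptional. Every other column of $\hat{\mathbf M}$ has $O(n_1r\Lambda/(\tau_j+1))$ mismatches. This also holds trivially when $\tau_j=0$.

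*Summing over scales.* We have

$$\frac1{\tau_j+1}=\frac1{d+1}+\sum_{t=1}^d\frac{\mathbf 1[\tau_j<t]}{t(t+1)}.$$

By (3), the average of this quantity over $j$ is $O(r\Lambda^2/d)$. Hence $\operatorname{err}(\hat{\mathbf M})\lesssim r^2\Lambda^3/d$. The failure probability is at most $2d^2\beta\le e^{-\gamma}$. ∎

*Proof of Corollary 3.2.* Write a matrix of rank at most $r'$ as a product of two factors. By Lemma 4.3, such matrices have at most $G_{r'}=(2n_1n_2+1)^{r'(n_1+n_2)}$ sets of disagreement with $\mathbf M$.

For a fixed set $E$ with weight $p(E)=\sum_Ep_{ij}$, the Chernoff bound gives $\Pr(|E\cap\Omega|\le p(E)/2)\le e^{-p(E)/8}$. A union bound shows that, with probability at least $1-e^{-\gamma}$,

$$p(E)\le2|E\cap\Omega|+8(\ln G_{r'}+r'+\gamma)$$

for all $r'\ge1$ and all these sets. Apply this to $\hat{\mathbf M}$ and use Theorem 3.1. ∎

### 4.3 The lower bound

Fix integers $q\ge2$ and $1\le h\le r/8$, with $r$ large. Put

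$$w=\lceil17\ln r\rceil,\qquad k=\lfloor r/(8h)\rfloor,\qquad K=qk,\qquad b=\lfloor(r+h)/w\rfloor.$$

Then $wb\ge r/2$ and $k\ge r/(16h)$.

**Types.** Choose $k$ words in $\{0,1\}^w$ whose pairwise Hamming distances lie in $[w/4,3w/4]$. Random words work, since a given pair fails with probability at most $2e^{-w/8}$. Regard them as elements of $\mathbb Z_q^w$ and add every multiple of $(1,\dots,1)$. We call the resulting $K$ words *types*.

Any two types differ in at least $w/4$ positions. Indeed, with equal shifts they differ where the binary words differ, and with unequal shifts they differ wherever the binary words agree. Each symbol occurs at each position in exactly $k$ types.

**Blocks.** Choose $b_1,\dots,b_w\in\{b,b+1\}$ with sum $r+h$. Let $\mathbf P$ be block diagonal, with one block for each pair $(p,y)\in\{1,\dots,w\}\times\mathbb Z_q$. This block is the $2b\times b_p$ Vandermonde matrix with nodes $1,\dots,2b$. Thus $\mathbf P$ has $n_1=2bwq$ rows.

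For a type $x$, let $F_x$ and $T_x$ be the sets of rows and columns of the blocks $(p,x_p)$. Put $\mathbf P_x=\mathbf P_{F_x,T_x}$, and note that $|T_x|=r+h$. A nonzero polynomial of degree at most $b$ has at most $b$ roots, so

$$\mathbf g\ne0\ \Longrightarrow\ \mathbf P_x\mathbf g\text{ has at least }b\text{ nonzero entries.} \tag{4}$$

A *column of type $x$* is observed exactly on $F_x$, where it equals $\mathbf P_x\mathbf g$ for some $\mathbf g\in\mathbb R^{T_x}$.

**Lemma 4.5.** Let $W\subset\mathbb R^{n_1}$ be a subspace of dimension less than $r+h$. The vectors $\mathbf g$ for which $\mathbf P_x\mathbf g$ differs from some member of $W$ in fewer than $b$ positions of $F_x$ form a finite union of proper subspaces.

*Proof.* For $Z\subset F_x$ with $|Z|<b$, consider the subspace of all $\mathbf g$ such that $\mathbf P_x\mathbf g$ agrees with a member of $W$ on $F_x\setminus Z$. By (4), the map $\mathbf g\mapsto(\mathbf P_x\mathbf g)|_{F_x\setminus Z}$ is injective. So this subspace has dimension at most $\dim W<r+h$. ∎

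The next lemma shows that independent choices for the different types fit together in rank $r$.

**Lemma 4.6.** Let $V_x\subset\mathbb R^{T_x}$ be independent, uniformly random subspaces of dimension $r$. Almost surely there is an $r$-dimensional subspace of $\mathbb R^{n_1}$ whose restriction to $F_x$ is $\mathbf P_xV_x$ for every type $x$.

*Proof.* Generate $V_x$ as the orthogonal complement in $\mathbb R^{T_x}$ of $h$ independent standard Gaussian vectors $\mathbf f_{x,1},\dots,\mathbf f_{x,h}$. Extend these vectors by zero outside $T_x$.

Fix $x$. For $y\ne x$, the set $T_y\setminus T_x$ has at least $wb/4\ge r/8$ elements. Each coordinate lies in the supports of at most $hk\le r/8$ of the Gaussian vectors. By Hall's theorem, the vectors $\mathbf f_{y,l}$ with $y\ne x$ can be matched to distinct coordinates of their supports outside $T_x$.

The corresponding minor is a nonzero polynomial in independent Gaussian variables. So almost surely the restrictions of these vectors to the complement of $T_x$ are linearly independent. Every $\mathbf g\in V_x$ can therefore be extended outside $T_x$ to a vector orthogonal to all the $\mathbf f_{y,l}$.

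It follows that the common orthogonal complement of the Gaussian vectors restricts onto $V_x$, for every $x$. A generic choice of $r$ vectors in it restricts to a basis of each $V_x$. Their images under $\mathbf P$ span the required subspace. ∎

*Proof of Theorem 3.3(a).* Take $q=\lfloor1/(9w\varepsilon)\rfloor$, which is at least $2$. Fix $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{2r}\in\mathbb R^r$ such that any $r$ of them are independent. For each type $x$, draw an independent standard Gaussian matrix $\mathbf G_x$ of size $(r+h)\times r$. Include the $2r$ columns of type $x$ with $\mathbf g=\mathbf G_x\boldsymbol\xi_l$. Then $n_2=2rK$, and Lemma 4.6 gives a completion of rank at most $r$.

Fix the internal randomness of the procedure, and suppose it reads at most $rK/2$ columns. At least $K/2$ types then have fewer than $r$ of their columns read. These types contain at least $n_2/4$ unread columns.

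Consider one of the finitely many possible sets $S$ of columns read. On the event that $S$ is read, the output $W$ is a function of the columns in $S$. Take a column outside $S$ whose type has fewer than $r$ columns in $S$. Conditionally on the columns in $S$, its vector $\mathbf g$ is a nondegenerate Gaussian. By Lemma 4.5, it almost surely has at least $b$ mismatches with every member of $W$.

Every matrix with columns in $W$ therefore has error at least $b/(4n_1)=1/(8wq)>\varepsilon$. Finally, $rK/2\gtrsim r^2/(h\varepsilon\ln r)$. ∎

*Proof of Theorem 3.3(b).* Use the construction with $h=1$ and $q=2$. Take $2rn_1$ columns of each type, and let $n'$ be their total number. Draw their vectors $\mathbf g$ as independent standard Gaussians. Almost surely two properties hold:

- Every set with at most $r$ columns of each type has a completion of rank at most $r$. To see this, enlarge it to exactly $r$ columns of each type and apply Lemma 4.6.
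- The $n'(r+1)$ coordinates of the vectors $\mathbf g$ are algebraically independent over $\mathbb Q$.

Fix such an outcome. Let $W$ be the column space of any $\mathbf U\in\mathbb R^{n_1\times r}$, and let $\mathbb K$ be the field generated by the entries of $\mathbf U$. Since $\mathbf P$ is integral, the subspaces in Lemma 4.5 are defined over $\mathbb K$.

Suppose $N$ columns have fewer than $b$ mismatches with some member of $W$. Each of their vectors $\mathbf g$ satisfies a nontrivial linear relation over $\mathbb K$. The field generated by $\mathbb K$ and all the $\mathbf g$ then has transcendence degree at most $rn_1+n'(r+1)-N$. Hence $N\le rn_1\le n'/2$, and the distance to rank $r$ is at least $b/(2n_1)=1/(8w)$.

Append zero columns until there are $q'n'$ columns, where $q'=\lfloor1/(9w\varepsilon)\rfloor$. The distance is still greater than $\varepsilon$. If $d\le rKq'/8$, each type is drawn at most $r/8$ times in expectation. The probability that some type is drawn more than $r$ times is at most $K(e/8)^r\le2^{-r}$. Finally, $rKq'/8\gtrsim r^2/(\varepsilon\ln r)$. ∎

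### 4.4 Noise and square submatrices

A *test* is a pair $(i,\omega)$, with $i$ a uniform row and $\omega$ uniform in $[0,1)$. For a given $\mathbf U$ and column $j$, a vector $\mathbf v$ *fails* the test if $\ell_{ij}(\mathbf u_i\mathbf v)>\omega$. The probability of failure equals the average loss of $\mathbf v$ in column $j$.

Draw $d$ independent tests, independently of $J$, and fix an integer $s\ge1$. Let $B_t(\mathbf U)$ be the set of columns in which every $\mathbf v$ fails more than $s$ of the first $t$ tests.

**Lemma 4.7.** Let $D\ge\Lambda$. Suppose that, for all tests and all $t\le d$, the sets $B_t(\mathbf U)$ have at most $e^{tD}$ traces on any $2d$ columns. For a large absolute constant $c_1\ge6$ and $\theta\in(0,1]$, put

$$a=(1+\theta)s+\frac{c_1r\Lambda}\theta,\qquad a'=\frac{s-c_1\Lambda/\theta}{1+\theta},$$

and assume $a'>0$. With probability at least $1-e^{-\gamma}$, every $\mathbf U$ satisfies

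$$L(\mathbf U)\le(1+\theta)\frac{a+1}{a'}L_J(\mathbf U)+O\!\left(\frac{aD\Lambda}{\theta d}\right).$$

*Proof.* First fix $\mathbf U$, $j$ and $t$. The outcomes of $2t$ tests depend on the signs of at most $4t$ affine functions of $\mathbf v$, given by the endpoints of the sublevel intervals. By Theorem 4.2 there are at most $(32et)^r$ outcomes. Theorem 4.1 then shows that

$$L_j(\mathbf U)>a/t\ \Longrightarrow\ \Pr(j\in B_t(\mathbf U))\ge1-\beta. \tag{5}$$

Applying (2) to one vector of loss less than $a'/t$ shows that

$$L_j(\mathbf U)<a'/t\ \Longrightarrow\ \Pr(j\in B_t(\mathbf U))\le\beta. \tag{6}$$

Let $P$ be the uniform measure on columns and $P_d$ the empirical measure of $J$. For fixed tests, Theorem 4.1 gives, with probability at least $1-d\beta$,

$$P(B_t(\mathbf U))\le(1+\theta)P_d(B_t(\mathbf U))+O\!\left(\frac{tD}{\theta d}\right)\quad\text{for all }\mathbf U\text{ and }t\le d. \tag{7}$$

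By Markov's inequality, with probability at least $1-d^2\beta$ the sample $J$ is such that (7) fails with probability at most $1/d$ over the tests. Fix such a $J$ and any $\mathbf U$. Averaging (7) over the tests and using (5) and (6), we get

$$P\big(L_j(\mathbf U)>a/t\big)\le(1+\theta)P_d\big(L_j(\mathbf U)\ge a'/t\big)+O\!\left(\frac{tD}{\theta d}\right).$$

The last term has absorbed $1/d+3\beta$.

The lemma is trivial if $a\ge d$. Otherwise, for $x\in[a/d,1]$ take $t=\lceil a/x\rceil$, so that $t\le d$ and $t\le(a+1)/x$. This gives

$$P\big(L_j(\mathbf U)>x\big)\le(1+\theta)P_d\!\left(L_j(\mathbf U)\ge\frac{a'x}{a+1}\right)+O\!\left(\frac{aD}{\theta dx}\right).$$

Integrate over $x\in[a/d,1]$, and bound the integral of the left side over $[0,a/d]$ by $a/d$. ∎

*Proof of Theorem 3.4.* Fix $t$ tests and a column. Form a matrix $\mathbf A$ with $r+1$ columns as follows. It has a row $(\mathbf u_i,-y)$ for each test $(i,\omega)$ and each finite endpoint $y$ of the corresponding sublevel interval. It also has the row $(0,\dots,0,1)$.

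The signs of all minors of $\mathbf A$ determine the sign vectors in its column space, since a chirotope determines its covectors [23, Chapter 3]. The sign vectors that are positive in the last row describe the positions of the values $\mathbf u_i\mathbf v$ relative to the endpoints. So the signs of the minors decide whether the column lies in $B_t(\mathbf U)$.

For $2d$ columns there are at most $2d(4t+4)^{r+1}$ minors. They have degree at most $r$ in at most $rt$ entries of $\mathbf U$. By Theorem 4.2, Lemma 4.7 applies with $D=O(r^2\Lambda)$.

Take $s=\lceil2c_1r\Lambda/\theta^2\rceil$. Then $a+1\le(1+2\theta)s$ and $a'\ge(1-\theta/2)s/(1+\theta)$. The factor multiplying $L_J(\mathbf U)$ is $1+O(\theta)$, and the additive term is $O(r^3\Lambda^3/(\theta^3d))$. Dividing $\theta$ by an absolute constant finishes the proof. ∎

*Proof of Theorem 3.5.* (a) Condition on $I$, and apply Theorem 3.1 to $\mathbf M_{I,:}$ with a first stage of minimum rank. With probability at least $1-e^{-\gamma}$, if $\mathbf M_{I,J}$ has a completion of rank at most $r$, then

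$$\operatorname{dist}_r(\mathbf M_{I,:})\lesssim r^2\Lambda^3/d.$$

Next apply Lemma 4.7 to $\mathbf M^T$ with the mismatch loss, $\theta=1$ and $s=\lceil2c_1\sqrt r\,\Lambda\rceil$. Here $a\lesssim r\Lambda$ and $a'\ge s/4$, and Lemma 4.4 allows $D=O(r^{3/2}\Lambda^2)$. With probability at least $1-e^{-\gamma}$,

$$\operatorname{dist}_r(\mathbf M)\lesssim\sqrt r\,\operatorname{dist}_r(\mathbf M_{I,:})+r^{5/2}\Lambda^4/d.$$

Together the two bounds prove (a).

(b) Apply Theorem 3.4 with $\theta/3$, first to $\mathbf M^T$ and then to $\mathbf M_{I,:}$. Since $(1+\theta/3)^2\le1+\theta$,

$$\operatorname{opt}_r(\mathbf M)\le(1+\theta)\operatorname{opt}_r(\mathbf M_{I,J})+O\big(r^3\Lambda^3/(\theta^3d)\big).$$

For the other direction, fix a matrix of rank at most $r$ with average loss at most $\operatorname{opt}_r(\mathbf M)+1/d$. Apply (2) with $\theta/3$ to its sampled rows, and then to the sampled columns of those rows. This gives

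$$\operatorname{opt}_r(\mathbf M_{I,J})\le(1+\theta)\operatorname{opt}_r(\mathbf M)+O\big(\Lambda/(\theta d)\big).$$

The two inequalities imply (b). ∎

### 4.5 Exact certificates

*Proof of Theorem 3.6, upper bound.* Take a minimal set of partial columns $\mathbf y_j$ with no completion of rank at most $r$. For each $j$, choose $\mathbf U^{(j)}\in\mathbb F^{n\times r}$ whose column space fits all of them except $\mathbf y_j$. Let $S_j$ index a minimal inconsistent subsystem of the observed equations $\mathbf U^{(j)}\mathbf v=\mathbf y_j$. By minimality its coefficient matrix has rank $|S_j|-1$, so $|S_j|\le r+1$.

Suppose $|S_j|=r+1$. The polynomial $\mathbf U\mapsto\det[\mathbf U_{S_j,:}\mid(\mathbf y_j)_{S_j}]$ is nonzero at $\mathbf U^{(j)}$ and vanishes at every other $\mathbf U^{(l)}$. These polynomials are therefore linearly independent. They lie in the span of the maximal minors of $\mathbf U$, so there are at most $\binom nr$ such indices $j$.

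Now fix $S$ with $|S|\le r$. The vectors $(\mathbf y_j)_S$ with $S_j=S$ are linearly independent, since each lies outside a subspace containing the others. So there are at most $r$ of them. In total, the number of columns is at most

$$(r+1)\sum_{l\le r}\binom nl\le(r+1)(en/r)^r.$$

*Lower bound.* Put $m=\lfloor n/(2r)\rfloor-1\ge n/(6r)$. Indices $k$ are taken modulo $r$. The first $r$ columns form a partial matrix $\mathbf U$. For each $k$, it has the rows

$$\mathbf e_k,\qquad \mathbf s_{k,a}=\mathbf e_k-z_{k,a}\mathbf e_{k+1}\ \ (1\le a\le m),\qquad \mathbf p_{k,a}=x_{k,a}\mathbf e_k+\mathbf e_{k+1}\ \ (0\le a\le m).$$

We fix $x_{k,0}=0$ and $x_{k,m}=1$. The entries holding the other $x_{k,a}$ and all the $z_{k,a}$ are unobserved. This uses $2r(m+1)\le n$ rows, and any remaining rows are zero. Since $\mathbf U$ contains an identity matrix, every column of a completion of rank at most $r$ has the form $\mathbf U\mathbf v$.

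Add two families of columns, each observed only on the rows named.

- For each $k$ and $1\le a\le m$, a *link* column requires $\mathbf p_{k,a-1}\mathbf v=\mathbf p_{k,a}\mathbf v=1$ and $\mathbf s_{k,a}\mathbf v=-1$.
- For each $(a_1,\dots,a_r)\in\{1,\dots,m\}^r$, a *cycle* column requires $\mathbf s_{1,a_1}\mathbf v=1$ and $\mathbf s_{k,a_k}\mathbf v=0$ for $k\ne1$.

Suppose a completion of rank at most $r$ exists. For each $k$, some $a_k$ has $x_{k,a_k-1}\ne x_{k,a_k}$. The corresponding link column forces $v_k=0$ and $v_{k+1}=1$, and hence $z_{k,a_k}=1$. The equations of the cycle column $(a_1,\dots,a_r)$ then sum to $0=1$, a contradiction.

Now delete any one cycle column $(a_1,\dots,a_r)$. Set $x_{k,a}=\mathbf 1[a\ge a_k]$ and $z_{k,a}=\mathbf 1[a=a_k]$. A link column is solved by $(v_k,v_{k+1})=(0,1)$ if $a=a_k$, and by $(-1,1+x_{k,a})$ otherwise. Every other cycle column $(a_1',\dots,a_r')$ has determinant $1-\prod_kz_{k,a_k'}=1$, so it is solvable.

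Thus every set of columns with no completion of rank at most $r$ contains all $m^r$ cycle columns. ∎

## 5 Conclusion

Completing a few random columns and fitting the rest is valid for every observation pattern, provided a small fraction of the entries may be missed. For large $r$ and $\varepsilon\le1/(400\ln r)$, the number of columns needed for an output of rank $r$ is $r^2/\varepsilon$, up to logarithms. Adaptive selection does not lower this order.

Three questions remain open. For square submatrices the exponent of $r$ lies between $2$ and $5/2$, and we do not know whether the exponent $3$ in Theorem 3.4 is needed. Our lower bound does not cover fixed $\varepsilon$ as $r\to\infty$. Finally, Theorem 3.3(a) weakens as the allowed output rank grows, and we do not know whether $\tilde O(r/\varepsilon)$ columns suffice for an output of rank $2r$.
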